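\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\kP}{\mathsf{P}}
\newcommand{\kQ}{\mathsf{Q}}
\newcommand{\kK}{\mathsf{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}

\title{Geodesic natural gradient descent draws \\ posterior samples in singular neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
It has been argued that the minibatch noise of natural gradient descent (NGD) can sample a Bayesian posterior. Existing proofs need a non-degenerate minimum with a nearly Gaussian posterior, which excludes overparameterised neural networks. We remove this restriction for NGD which follows geodesics and uses exponentially distributed learning rates. For any smooth well-specified classifier, we bound the total variation distance between the whole trajectory of this optimiser and that of an exact posterior sampler. The bound involves one fourth moment of the whitened gradients, and no curvature, condition number, smoothness constant or explicit dimension. For analytic networks and any true parameter, however singular, NGD is indistinguishable from an exact sampler of the Jeffreys posterior for nearly $N^{1/3}$ epochs after a warm start, where $N$ is the training set size. Minibatches can supply all but a vanishing fraction of the noise. For overparameterised tanh networks with separated hidden weights, we prove convergence to the non-Gaussian posterior over functions, in a number of epochs which does not grow with $N$. Our guarantee needs batch sizes $\sqrt{N} \ll B \ll N$, and we show that both ends of this window are sharp.
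\end{abstract}

\section{Introduction}

Minibatch noise keeps an optimiser moving after it has fitted the data, and one may hope to tune this motion so that it explores the Bayesian posterior. \citet{smith2018} gave this hope a precise form for natural gradient descent \citep{amari1998}, which preconditions the gradient by the inverse of the Fisher information $F(\omega)$. They argued that minibatch NGD behaves like Langevin dynamics at a temperature $T \approx \epsilon N/(2B)$, for learning rate $\epsilon$, training set size $N$ and batch size $B$. They then added terms involving the derivatives of $F$, and argued that the resulting optimiser, SNGD, samples the posterior under the Jeffreys prior in the whole of parameter space.

Two obstacles separate this argument from a theorem about neural networks. First, it equates the covariance of the gradients with $F(\omega)$, which is only justified where the model predicts the true label distribution. Second, it takes $\epsilon \to 0$ in a fixed geometry, although at $T=1$ this limit forces $N \to \infty$. In a regular model neither obstacle is serious, because the posterior shrinks to a small Gaussian on which $F$ is almost constant. However the derivative terms and the Jeffreys prior then have no effect at leading order. Overparameterised networks are instead \emph{singular} \citep{watanabe2009}. Their minima are not isolated, $F$ is degenerate at those minima, and the posterior need not become Gaussian. Here the claim of \citet{smith2018} has its full content, and here the constants in the usual discretisation bounds blow up.

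In this work we overcome both obstacles for the following update, which we call geodesic NGD,
\begin{equation}
\omega_{k+1} = \mathrm{Exp}_{\omega_k}\left( - \epsilon \tau_k F(\omega_k)^{-1} \hat g_k \right). \label{eqn:intro}
\end{equation}
Here $\mathrm{Exp}$ is the exponential map of the Fisher metric, and the $\tau_k$ are independent exponential random variables of mean one. The minibatch gradient $\hat g_k$ includes a small Gaussian dither, whose variance is $\sigma^2$ times the nominal minibatch variance. This update is exactly parameterisation invariant. If we expand it to second order and replace $\hat g_k \hat g_k^\top$ by $F/B$, we obtain the SNGD update at learning rate $\epsilon\tau_k$, without its finite population factor $1-B/N$. Since $\E(\tau_k^2) = 2$, unit temperature now corresponds to $\epsilon \approx B/N$. We prove the following results.

\begin{itemize}
\item For any smooth classifier, $t$ epochs of geodesic NGD from a warm start have mean squared total variation distance
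\[
O\left( \kappa\, t \left( \frac{N}{\sigma^3 B^2} + \frac{B}{N} \right)\right)
\]
from the trajectory of a Markov chain which preserves the posterior exactly (Theorem \ref{thm:main}). The mean is over datasets drawn from the model, and $\kappa$ is a fourth moment of the whitened gradients. No other property of the network enters. At $B = N^{2/3}/\sigma$ the bound is $O(\kappa t/(\sigma N^{1/3}))$.

\item For analytic networks of any depth and every fixed true parameter, the same bound holds with $\kappa$ replaced by $O(\ln^2 N)$ (Theorem \ref{thm:analytic}). Under a volume condition, the iterates reach equilibrium within each of finitely many fixed regions after any diverging number of epochs (Theorem \ref{thm:mixing}).

\item For overparameterised tanh networks with separated hidden weights, the function computed by the last iterate converges in total variation to the posterior over functions (Theorem \ref{thm:tanh}).

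\item A guarantee which is uniform over models fails both for $1 \ll B \ll \sqrt N$ and for $B \propto N$ (Theorem \ref{thm:sharp}). Thus the condition $1 \ll B \ll N$ suggested by the central limit theorem is not enough.
\end{itemize}

Our results concern finite time horizons, warm starts and well-specified models. We make no claim about the stationary distribution, or about the truncated SNGD update itself. We treat the Fisher metric and its geodesics as exactly computable; neither depends on the labels. Some dither is needed to compare the gradient with a Gaussian in total variation, since a minibatch gradient takes finitely many values.

We review earlier work in Section 2. In Section 3 we show that exponential learning rates lead to a sampler with no discretisation error on any Riemannian manifold. In Section 4 we show that minibatch noise simulates this sampler. We turn to singular networks in Section 5, and we treat tanh networks and the batch size window in Section 6. Three lemmas are proved in the appendix.

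\section{Related work}

\citet{ahn2012} and \citet{mandt2017} matched minibatch noise to a Gaussian approximation of the posterior. \citet{negrea2022} made this correspondence rigorous, by proving an Ornstein--Uhlenbeck scaling limit for preconditioned stochastic gradient methods and a Bernstein--von Mises theorem at non-degenerate minima. Non-asymptotic bounds for Riemannian Langevin algorithms rely on injected noise and on curvature or self-concordance bounds \citep{cheng2022, gatmiry2022}. For singular models, \citet{hitchcock2025} observe that the available guarantees for stochastic gradient samplers are ill suited to degenerate losses, and pose local posterior sampling as an open problem. \citet{larsson2026} studies Langevin diffusions along the zero set of an analytic potential, and notes that the methods do not immediately extend to noise which makes the diffusion non-symmetric. We know of no earlier proof that minibatch noise samples a singular posterior.

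Geodesic gradient steps appear in \citet{bonnabel2013} and \citet{song2018}. Exponential holding times were used for minibatches by \citet{latz2021}, and for Hamiltonian Monte Carlo by \citet{bourabee2017} and \citet{whalley2022}. Our exact sampler is built from a velocity jump process, and obeys the usual balance condition for such processes \citep{bouchard2018, monmarche2020}. Some of these processes remain exact under subsampling \citep{bierkens2019}, by using the gradient to decide \emph{when} to change velocity. We instead keep the rate almost constant and place the gradient in the \emph{law} of the new velocity, which is what minibatch NGD does by itself.

The strategy of comparing whole trajectories through a smoothed central limit theorem follows \citet{das2023}; see also \citet{paulin2026}. In that work injected noise dominates, and the comparison chain is a biased Langevin discretisation. Our central limit lemma adapts the exchangeable pair argument of \citet{bonis2020}. The use of ideals of analytic functions is standard in singular learning theory \citep{watanabe2009}, and our rescaled coordinates are related to locally conic parameterisations \citep{dacunha1997, fukumizu2003}.

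\section{Exact posterior sampling with random learning rates}

We fix inputs $x_1,\dots,x_N$. The labels take finitely many values, and $P(y|x,\omega)$ is positive and $C^3$ in $\omega \in \R^d$. We write $\cL_i(\omega) = -\ln P(y_i|x_i,\omega)$ and $L = \sum_i \cL_i$. If $\E_\omega$ draws the labels independently from the model at $\omega$, the Fisher information and the damped metric are
\[
F(\omega) = \frac1N \sum_{i=1}^N \E_\omega\left( \nabla \cL_i \nabla \cL_i^\top \right), \qquad G(\omega) = F(\omega) + \delta I, \qquad \delta \ge 0 .
\]
The parameter space $\Omega$ is either $\R^d$, with $\delta>0$, or any bounded open set on which $G \succ 0$. In the second case $G$ may degenerate at the boundary. Given a $C^2$ regulariser $R \ge 0$, the prior and posterior are
\[
\Pi(d\omega) \propto e^{-R(\omega)} |\det G(\omega)|^{1/2} d\omega, \qquad \pi_y(d\omega) \propto e^{-L(\omega)} \Pi(d\omega).
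\]
We assume $\Pi$ is proper. It is the Jeffreys prior when $\delta = 0$ and $R=0$.

Let $\Gamma$ denote the Christoffel symbols of $G$. During an update, the parameters will follow
\begin{equation}
\ddot\omega + \Gamma(\dot\omega,\dot\omega) = -\frac{1}{\epsilon N} G^{-1} \nabla R . \label{eqn:flow}
\end{equation}
This equation does not involve the labels, and its solutions are geodesics when $R=0$. If a solution leaves $\Omega$ in finite time, it turns round and retraces its path. We introduce the whitened velocity $v = \sqrt{\epsilon N}\, G^{1/2}\dot\omega$, and write $\Phi_s(\omega,v)$ for the state after time $\epsilon s$.

We need two properties of this flow. First, it preserves $\Pi \otimes \gamma$, where $\gamma = \cN(0,I)$. This follows from Liouville's theorem and the conservation of $|v|^2/2 + R$. Turning round causes no difficulty. The measure is uniform in time along each orbit and is invariant under $v \to -v$, and we have only joined the end of an orbit to the start of its reversal. Second,
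\[
\frac{d}{ds} L(\Phi_s(\omega,v)) = a(\Phi_s(\omega,v)), \qquad a(\omega,v) = m(\omega)\cdot v, \qquad m = \sqrt{\epsilon/N}\, G^{-1/2}\nabla L .
\]
By Cauchy--Schwarz, $(e\cdot\nabla L)^2 \le N (e^\top F e) \sum_i e^{\cL_i}$ for every vector $e$, so that $|m|^2 \le \epsilon N e^{L}$. Since $|v|$ is bounded on each trajectory, $L$ is locally Lipschitz along trajectories, including at the turning times.

For an exponential variable $\tau$ of mean one, integration by parts gives $\E (h(\tau) - h(0)) = \E (h'(\tau))$, with no remainder however quickly $h$ varies. This suggests that a step of exponential length can be balanced exactly by a linear tilt of the velocity distribution. We therefore define
\[
q_\omega(dv) = \frac{(1 - a(\omega,v))_+}{\bar\lambda(\omega)}\, \gamma(dv), \qquad \bar\lambda(\omega) = \int (1-a)_+ \, d\gamma = 1 + \int (a-1)_+\, d\gamma .
\]
The Markov kernel $\kP$ acts as follows. Starting from $\omega$, it draws $v \sim q_\omega$, follows $\Phi$ for an independent exponential time $\tau$, and returns the final position. Along the way, at rate $(a-1)_+$, it redraws the velocity from $q$ at the current position. These extra redraws are very rare when $|m|$ is small. If infinitely many occur, it returns $\omega$.

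\begin{theorem}\label{thm:exact}
For every dataset and every $\epsilon>0$, we have $\pi_y \kP = \pi_y$. Starting from $\pi_y$, the probability that a step contains an extra redraw is at most $3\int |m|^4 d\pi_y$.
\end{theorem}

\begin{proof}
Let $\nu = \pi_y\otimes\gamma$ and $z = (\omega,v)$. Call the end of the step or an extra redraw an event. Events occur at total rate $\lambda = \max(1,a)$. Note that $\lambda - a = (1-a)_+$ and $\int \lambda\, d\gamma = \bar\lambda$. The measure $\bar\lambda\pi_y$ is finite, because $\bar\lambda \le 1+|m|$ and $|m|e^{-L}$ is bounded.

Start the position from $\bar\lambda\pi_y$, so that $z$ has measure $(\lambda-a)\nu$. The integral of a function $\varphi \ge 0$ along the trajectory, up to the first event, has total mass
\[
\int (\lambda-a)(z) \int_0^\infty e^{-\int_0^s \lambda(\Phi_u z)du}\, \varphi(\Phi_s z)\, ds\, \nu(dz).
\]
We substitute $z' = \Phi_s z$, using the invariance of $\Pi\otimes\gamma$ and the identity $L(\Phi_{-s}z') = L(z') - \int_0^s a(\Phi_{-u}z')du$. The expression becomes $\int \varphi \chi \,d\nu$, where
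\[
\chi(z') = \int_0^\infty (\lambda-a)(\Phi_{-s}z')\, e^{-\int_0^s (\lambda-a)(\Phi_{-u}z')du}\, ds \le 1 .
\]
An event eventually occurs, so the choice $\varphi=\lambda$ gives $\int \lambda\chi \,d\nu = \int(\lambda-a)d\nu = \int \lambda \,d\nu$. Hence $\chi = 1$ almost everywhere.

Let $\kK_0$ and $\kK_1$ be the sub-Markov kernels for the position at the first event, when it is the end of the step or an extra redraw respectively. These events have rates $1$ and $\lambda-1$, so
\[
(\bar\lambda\pi_y)\kK_0 = \pi_y, \qquad (\bar\lambda\pi_y)\kK_1 = (\bar\lambda - 1)\pi_y .
\]
Iterating the second identity gives $\sum_{j\ge0} \pi_y\kK_1^j \le \bar\lambda\pi_y$. In particular the number of redraws is almost surely finite, and $\pi_y\kP = \sum_j \pi_y \kK_1^j\kK_0 \le \pi_y$. Both sides are probability measures, so they are equal. Finally $\pi_y\kK_1 \le (\bar\lambda-1)\pi_y$, and $\bar\lambda - 1 \le \int a^4 d\gamma = 3|m|^4$.
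\end{proof}

\section{Geodesic natural gradients and minibatch noise}

We now define geodesic NGD in general. Choose $B \le N$ and $\sigma \in (0,1]$, and set the temperature to one by taking
\[
\epsilon = \frac{B}{(1+\sigma^2)N}.
\]
At $\omega_k$ we draw independent uniform indices $i_1,\dots,i_B$, and form
\begin{equation}
\hat g = \frac1B \sum_{b=1}^B \nabla\cL_{i_b}(\omega_k) + \frac{\zeta}{\sqrt B}, \qquad \zeta \sim \cN\left(0,\ \sigma^2 G(\omega_k) + \delta I\right). \label{eqn:grad}
\end{equation}
We then follow Equation \ref{eqn:flow} for time $\epsilon\tau_k$, with initial velocity $-G^{-1}\hat g$. We call this kernel $\kQ$. It reduces to Equation \ref{eqn:intro} when $\delta=0$ and $R=0$. The term $\delta I$ in Equation \ref{eqn:grad} only matters in directions where $F$ is not large compared with $\delta$, in which minibatches provide too little noise.

We compare $\kQ$ with $\kP$ in the Hellinger distance, $H^2(\mu,\mu') = 1 - \int\sqrt{d\mu\, d\mu'}$, which satisfies $H^2 \le \TV \le \sqrt2 H$. In this section $C$ denotes an absolute constant. We use two lemmas.

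\begin{lemma}\label{lem:clt}
Let $X_1,\dots,X_B$ be i.i.d.\ centred vectors in $\R^d$ with covariance $A$, and let $Z\sim\gamma$ be independent of them. If $\Sigma \succeq s^2 I$ with $0<s\le1$, then $V = B^{-1/2}\sum_b X_b + \Sigma^{1/2}Z$ satisfies
\[
H^2(\mathrm{law}(V),\gamma) \le C\left( \frac{\E|X_1|^4}{s^3B} + \frac{\|A+\Sigma-I\|_F^2}{s^2} \right).
\]
\end{lemma}

\begin{lemma}[\citealp{jayram2009, foster2024}]\label{lem:chain}
Let $\mathbb P_n$ and $\mathbb Q_n$ be the laws of $(\omega_0,\dots,\omega_n)$ under kernels $\kP$ and $\kQ$, with $\omega_0\sim\mu$. Then $H^2(\mathbb P_n,\mathbb Q_n) \le C\sum_{k<n} \int H^2(\kP(\omega,\cdot),\kQ(\omega,\cdot))\, \mu\kP^k(d\omega)$.
\end{lemma}

The error is governed by the whitened gradients $u_i = G^{-1/2}\nabla\cL_i$. We write $\bar u = \frac1N\sum_i u_i$, $A_0 = G^{-1/2}FG^{-1/2}$ and $U = \frac1N\sum_i u_iu_i^\top - A_0$, and we define
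\begin{equation}
\eta_y(\omega) = \frac{1}{\sigma^3 B}\cdot\frac1N\sum_{i=1}^N |u_i|^4 + \frac{\|U\|_F^2 + |\bar u|^4}{\sigma^2} + B^2|\bar u|^4 . \label{eqn:eta}
\end{equation}
An initial distribution $\mu_y$ is \emph{$M$-warm} if $\mu_y \le M\pi_y$.

\begin{theorem}\label{thm:det}
For every dataset and every $M$-warm start, $\TV(\mathbb P_n,\mathbb Q_n)^2 \le CMn\int\eta_y \,d\pi_y$.
\end{theorem}

\begin{proof}
Fix $\omega$. The whitened velocity of NGD is $v = -\sqrt{\epsilon N}\,G^{-1/2}\hat g$. Since $m = \sqrt{\epsilon N}\,\bar u$, we have $v = -m - V$, where $V$ has the form of Lemma \ref{lem:clt} with
\[
X_b = \frac{u_{i_b}-\bar u}{\sqrt{1+\sigma^2}}, \qquad \Sigma = I - \frac{A_0}{1+\sigma^2} \succeq \frac{\sigma^2}{2} I, \qquad A+\Sigma-I = \frac{U - \bar u\bar u^\top}{1+\sigma^2}.
\]
Hence $H^2(\mathrm{law}(v),\cN(-m,I))$ is at most $C$ times the first two terms of Equation \ref{eqn:eta}.

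Next we claim that $H^2(\cN(-m,I),q_\omega) \le C|m|^4$. We may assume $|m|\le1$. The square roots of the two densities relative to $\gamma$ are $e^{-a/2-|m|^2/4}$ and $\sqrt{(1-a)_+/\bar\lambda}$, and $a\sim\cN(0,|m|^2)$ under $\gamma$. The first is within $C|m|^2$ of $1-a/2$ in $L^2(\gamma)$, by Taylor's theorem. So is the second, because $|\sqrt{(1-a)_+} - 1 + a/2| \le Ca^2$ for all real $a$, and $1\le\bar\lambda\le1+3|m|^4$. This proves the claim. Notice that $|m|^4 \le B^2|\bar u|^4$.

Given the velocity, $\kP$ and $\kQ$ make the same move unless there is an extra redraw. Therefore
\[
H^2(\kP(\omega,\cdot),\kQ(\omega,\cdot)) \le C\left(\eta_y(\omega) + \kK_1(\omega,\Omega)\right).
\]
By Theorem \ref{thm:exact}, the last term has posterior mean at most $3\int\eta_y\,d\pi_y$, and $\mu_y\kP^k \le M\pi_y$ for all $k$. We conclude by Lemma \ref{lem:chain}.
\end{proof}

It remains to compare the gradient covariance with the Fisher information. Theorem \ref{thm:det} only asks for this at a posterior sample, and there Bayes' rule provides it. We define
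\[
\kappa = \int \frac1N\sum_{i=1}^N \E_\omega |u_i|^4 \ \Pi(d\omega).
\]

\begin{theorem}\label{thm:main}
We assume the true parameter is drawn from $\Pi$, the labels are drawn from the model, and each $\mu_y$ is $M$-warm. After $n$ steps, or $t = nB/N$ epochs,
\begin{equation}
\E_y\left( \TV(\mathbb P_n,\mathbb Q_n)^2 \right) \le CM\kappa\, t\left( \frac{N}{\sigma^3B^2} + \frac BN \right). \label{eqn:main}
\end{equation}
\end{theorem}

\begin{proof}
Draw $y$ as in the statement, and then $\omega\sim\pi_y$. By Bayes' rule $\omega$ has law $\Pi$, and given $\omega$ the labels are independent draws from the model at $\omega$. (This is often called the Nishimori identity.) Given $\omega$, the $u_i$ are therefore independent and centred, and $\E_\omega(U)=0$. Writing $\kappa_i = \E_\omega|u_i|^4$, we obtain
\[
\E_\omega\|U\|_F^2 \le \frac{1}{N^2}\sum_i\kappa_i, \qquad \E_\omega|\bar u|^4 \le \frac{1}{N^4}\Big(\sum_i\kappa_i + 3\sum_{i\ne j}\sqrt{\kappa_i\kappa_j}\Big) \le \frac{3}{N^3}\sum_i\kappa_i .
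\]
Since $B\le N$ and $\sigma\le1$, it follows that $\E_y\int\eta_y\,d\pi_y \le 5\kappa\left(1/(\sigma^3B) + B^2/N^2\right)$. We now apply Theorem \ref{thm:det}.
\end{proof}

The second moment corresponding to $\kappa$ is the effective dimension $\mathrm{Tr}(G^{-1}F)$. With damping, $\kappa$ is at most $\delta^{-2}$ times the mean of $|\nabla\cL_i|^4$, so Theorem \ref{thm:main} can be informative even when $d \gg N$. Notice also that the theorem compares whole trajectories. While the right side of Equation \ref{eqn:main} is small, NGD shares every property of the exact sampler, including its ensemble predictions and its rate of mixing.

\section{Singular networks and the Jeffreys prior}

A true parameter drawn from the Jeffreys prior is almost never singular. To study overparameterised networks, we now fix the true parameter and let $N\to\infty$.

\paragraph{Setting.} The logits $z_\omega(x)$, measured relative to a reference class, are real analytic in $(\omega,x) \in \R^d\times\R^{d_x}$. This covers networks of any depth with tanh, softplus or GELU activations. The inputs are i.i.d.\ with compact support $\cX$, and the population Fisher information $F_\infty$ is invertible at some point of $\R^d$. We take $\delta=0$, $R=0$ and $\Omega = \{\omega\in W: F_\infty(\omega)\succ0\}$, where $W$ is bounded, open and semialgebraic. The labels are drawn from an arbitrary $\omega^*\in W$, at which $F_\infty$ may be degenerate. Our statements hold for almost every input sequence and all large $N$. The constants $C,c>0$ may now depend on the setting, but not on $N$, $B$, $\sigma$ or the labels.

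The next lemma says that finitely many inputs control the network, uniformly up to its singularities.

\begin{lemma}\label{lem:uniform}
There is a finite set $\cX_0\subset\cX$ such that, with $\phi(\omega) = (z_\omega(x)-z_{\omega^*}(x))_{x\in\cX_0}$ and $r = \sqrt N|\phi|$, the following hold uniformly on $\overline W$.
\begin{enumerate}
\item[(i)] For every vector $e$, the quantities $e^\top Fe$, $e^\top F_\infty e$, $\sup_{\cX}|\partial_ez_\omega|^2$ and $|D\phi\, e|^2$ agree up to constant factors.
\item[(ii)] The empirical $L^2$, population $L^2$ and supremum norms of $z_\omega-z_{\omega^*}$ agree with $|\phi|$ up to constant factors. On each set of a finite open cover of $\overline W$ we have $z_\omega(x)-z_{\omega^*}(x) = \Theta(\omega,x)\phi(\omega)$, where $\Theta$ and each of its $\omega$-derivatives are bounded uniformly in $x \in \cX$.
\item[(iii)] There are random variables $Z_N$, bounded in probability, such that
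\[
cr^2 - Z_Nr \le L(\omega)-L(\omega^*) \le Cr^2+Z_Nr, \qquad \text{and on $\Omega$,} \quad |m| \le C\sqrt\epsilon\,(Z_N+r).
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:analytic}
In the setting above, for every $\omega^*\in W$ and all $M$-warm starts, Equation \ref{eqn:main} holds with $\kappa$ replaced by $\ln^2N$.
\end{theorem}

\begin{proof}
We change measure in the manner of \citet{schwartz1965}. The analytic function $\det(D\phi^\top D\phi)$ is not identically zero, so it vanishes to finite order at $\omega^*$. By Lemma \ref{lem:uniform}(i), the ball of radius $1/N$ about $\omega^*$ thus has prior mass at least $N^{-C}$. On this ball $|L(\omega)-L(\omega^*)|\le C$ for all labels. Consequently
\[
P(y|x,\omega^*)\,\pi_y(d\omega) \le N^{C} P(y|x,\omega)\,\Pi(d\omega).
\]
Lemma \ref{lem:uniform}(i) also gives $|u_i|\le C$, for all $\omega\in\Omega$ and all labels. We apply Hoeffding's inequality under $\E_\omega$ to each entry of $\bar u$ and $U$. Under the law on the left, the event $|\bar u|+\|U\|_F>s$ then has probability at most $N^Ce^{-cNs^2}$. Hence $\E\|U\|_F^2 \le C(\ln N)/N$ and $\E|\bar u|^4 \le C(\ln^2N)/N^2$, and Theorem \ref{thm:det} gives the result.
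\end{proof}

We next show that this horizon is long enough to reach equilibrium. We use coordinates in which the posterior has width of order one. A \emph{chart} is a connected open set $\Xi\subset\R^d$ with a sequence of maps $\iota_N$, such that for each compact $K\subset\Xi$ and all large $N$,
\begin{itemize}
\item $\iota_N$ smoothly embeds a neighbourhood of $K$ in $\Omega$,
\item $\iota_N$ and $\psi_N = \sqrt N\phi\circ\iota_N$ are bounded in $C^3(K)$, and $D\psi_N^\top D\psi_N\succeq c_KI$ on $K$, uniformly in $N$.
\end{itemize}
We write $\mathcal E_M$ for the event that $Z_N\le M$ and $\mu_y$ is $M$-warm. On this event $h_k = d(\mu_y\kP^k)/d\pi_y$ takes values in $[0,M]$.

\begin{lemma}\label{lem:chart}
Let $K$ be a compact subset of a chart, and suppose $\epsilon\to0$. On $\mathcal E_M$, for large $N$,
\[
\frac1n\sum_{k<n}\ \min_{\beta\in[0,M]} \int_{\iota_NK}(h_k-\beta)^2 d\pi_y \le \frac{C_{K,M}}{t}.
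\]
\end{lemma}

\begin{proof}
We enlarge $K$ to a finite union of grid cubes in $\Xi$, connected through their faces. Constants may depend on $K$ and $M$. By Lemma \ref{lem:uniform}(ii), $\sqrt N(z_{\iota_N\xi}(x)-z_{\omega^*}(x))$ is bounded in $C^3$ near $K$, uniformly in $x$. The pullback of the metric $NF$ is therefore bounded in $C^2$, and by (i) it is uniformly positive definite. By (iii), $|m|\le C\sqrt\epsilon$ near $K$, and the posterior density in the coordinate $\xi$ varies over $K$ by a bounded factor.

Consider the moves of $\kP$ with $\tau\in[1,2]$ and $|v|\le C$. Along them $|a|\le1/2$, so there are no extra redraws and $q_\omega\ge c\gamma$. They follow geodesics of the pullback metric of length $\tau\sqrt\epsilon|v|$. At this scale the exponential map has derivative $I+O(\sqrt\epsilon)$. Hence for $\xi \in K$,
\[
\kP(\xi,d\xi') \ge c\,\epsilon^{-d/2}\,\mathbf 1\{|\xi-\xi'|\le\sqrt\epsilon\}\,d\xi' .
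\]
If $(\omega,\omega')$ has law $\pi_y(d\omega)\kP(\omega,d\omega')$, then $h_{k+1}(\omega') = \E(h_k(\omega)|\omega')$. With norms in $L^2(\pi_y)$,
\begin{equation}
\|h_k\|^2-\|h_{k+1}\|^2 = \E\left(h_k(\omega)-h_{k+1}(\omega')\right)^2 . \label{eqn:dissipation}
\end{equation}
Divide $K$ into equal cubes with side of order $\sqrt\epsilon$, small enough that two adjacent cubes $S,S'$ have joint diameter at most $\sqrt\epsilon$. Jensen's inequality gives
\[
\min_\beta\int_{S\cup S'}(h_k-\beta)^2d\xi \le C\epsilon^{-d/2}\int_{S\cup S'}\int_S \left(h_k(\xi)-h_{k+1}(\xi')\right)^2d\xi'\,d\xi .
\]
The left side controls both the variance of $h_k$ within each cube and the difference between its means on $S$ and $S'$. The graph of the small cubes is a connected union of a fixed number of lattice boxes of side $O(\epsilon^{-1/2})$, so its Poincar\'e constant is at most $C/\epsilon$. Summing over adjacent pairs,
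\[
\min_\beta\int_{\iota_NK}(h_k-\beta)^2d\pi_y \le \frac C\epsilon\left(\|h_k\|^2-\|h_{k+1}\|^2\right).
\]
The minimiser lies in $[0,M]$. We sum over $k$, and use $\|h_0\|^2\le M$ and $n\epsilon\ge t/2$.
\end{proof}

We say that $\omega^*$ has \emph{full volume} if, for small $s$, the integral of $|\det F_\infty|^{1/2}$ over $\{\omega \in W: \|z_\omega-z_{\omega^*}\|_{L^2}\le s\}$ is at least $cs^d$. In words, the set of functions which the network represents does not narrow to a cusp at the truth. This holds whenever a chart exists. We say that a run is \emph{admissible} if $\sup d\mu_y/d\pi_y$ is bounded in probability, and
\[
t\to\infty, \qquad t\,(\ln^2N)\left(\frac{N}{\sigma^3B^2}+\frac BN\right)\to0 .
\]
Here $t$ may diverge arbitrarily slowly, and $\sigma$ may tend to zero.

\begin{theorem}\label{thm:mixing}
We assume $\omega^*$ has full volume. There are disjoint open sets $\Omega_1,\dots,\Omega_J\subset\Omega$, independent of $N$ and of the data, such that $\pi_y(\bigcup_j\Omega_j)\to1$ in probability. For every admissible run,
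\[
\frac1n\sum_{k<n}\ \min_{w}\ \TV\Big(\mu_y\kQ^k,\ \sum_{j=1}^J w_j\,\pi_y(\,\cdot\,|\,\Omega_j)\Big)\to0
\]
in probability, where the minimum is over probability vectors $w$.
\end{theorem}

\begin{proof}
We will cover the posterior by finitely many charts. The sets and maps below are definable in the o-minimal structure $\R_{\mathrm{an}}$. We use cell decomposition and definable choice, and three consequences of o-minimality \citep{dries1996}. A definable set has finitely many components, and is null if its interior is empty. A definable function is continuous off a null set. A definable function of $s>0$ has a limit in $[-\infty,\infty]$ as $s\to0$.

\emph{Coordinates.} By Lemma \ref{lem:uniform}(i), $\phi$ is an immersion on $\Omega$. We split $\Omega$ according to which $d\times d$ minor of $D\phi$ is largest in modulus. On each part, the corresponding $d$ coordinates of $\phi$ form a map with finite fibres. Decomposing its graph into cells, we partition $\Omega$, up to a null set, into finitely many open pieces on which this map has an analytic inverse $\iota: O\to\Omega$. Consider one piece. For $s\xi\in O$ we put $\iota^s(\xi) = \iota(s\xi)$ and $\psi^s = \phi\circ\iota^s/s$. Our charts will use $s=N^{-1/2}$. Since $d$ coordinates of $\psi^s(\xi)$ equal $\xi$, Cramer's rule gives
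\begin{equation}
|\psi^s(\xi)|\ge|\xi|, \qquad I\preceq (D\psi^s)^\top D\psi^s\preceq CI . \label{eqn:cramer}
\end{equation}

\emph{Regularity.} Let $E$ be the set of $\xi$ for which $\psi^s(\xi)$ is defined and bounded as $s\to0$. Let $\Xi\subset E$ be the set of points near which $\iota^s$ and $\psi^s$ are defined and bounded in $C^3$, uniformly for small $s$. We claim that $E\setminus\Xi$ is null.

Suppose a definable family $f_s(\xi)$ is defined and bounded as $s\to0$, for almost every $\xi\in E$. We may choose the bound and the range of $s$ definably in $\xi$. They are then continuous almost everywhere, so the bound is locally uniform near almost every point of $E$. This applies to each coordinate of $\iota^s$ and $\psi^s$. Now suppose that $\partial_jf_s(\xi)\to+\infty$ on a set which is not null. By the same argument there is a cube in this set on which, for small $s$, $f_s$ is uniformly bounded and $\partial_jf_s\ge0$. The integral of $\partial_jf_s$ over the cube is then bounded, contradicting Fatou's lemma. The limit $-\infty$ is excluded likewise. Thus $\partial_jf_s(\xi)$ is bounded for almost every $\xi\in E$, and the claim follows by induction on the order of the derivative.

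The set $\Xi$ is an open definable cone, and each of its components is a chart. We list the components from all the pieces as $\Xi_1,\dots,\Xi_J$, and put $\Omega_j = \iota(O\cap\Xi_j)$, using the piece to which $\Xi_j$ belongs. Since $\Xi_j$ is a cone, the image of this chart lies in $\Omega_j$ for every $N$.

\emph{Posterior mass.} We work on $\mathcal E_M$, with the unnormalised posterior $\tilde\pi = e^{L(\omega^*)-L}|\det NF|^{1/2}d\omega$. By full volume and Lemma \ref{lem:uniform}, $\tilde\pi(\Omega)\ge\tilde\pi(r\le1)\ge c_M$. By Lemma \ref{lem:uniform} and Equation \ref{eqn:cramer}, its density on a piece, in the coordinate $\xi$, is at most
\[
C_M\, e^{-c|\psi^s(\xi)|^2}\,\mathbf 1\{s\xi\in O\} \le C_M\, e^{-c|\xi|^2}.
\]
If $\xi\notin E$, then either $s\xi\notin O$ for all small $s$ or $|\psi^s(\xi)|\to\infty$, so the left side tends to zero. By dominated convergence, for any $\theta>0$ there are compact sets $K_j\subset\Xi_j$ whose images have total posterior mass at least $1-\theta$ for large $N$. This proves the first assertion.

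\emph{Conclusion.} Let $\beta_{jk}$ be the minimisers in Lemma \ref{lem:chart} for $K_j$. By Cauchy--Schwarz,
\[
\frac1n\sum_{k<n}\int\Big|h_k-\sum_j\beta_{jk}\mathbf 1_{\Omega_j}\Big|\,d\pi_y \le \sqrt{C_{\theta,M}/t}+M\theta .
\]
Normalising $\sum_j\beta_{jk}\mathbf 1_{\Omega_j}$ at most doubles this error. We replace $\kP$ by $\kQ$ using Theorem \ref{thm:analytic}, applied to the start which equals $\mu_y$ on $\mathcal E_M$ and $\pi_y$ otherwise. Finally we let $N\to\infty$, then $\theta\to0$, then $M\to\infty$.
\end{proof}

Thus NGD forgets everything about its initial distribution, except possibly finitely many weights. We make no claim about these weights in general, since the sets $\Omega_j$ may lie in modes separated by high barriers. In our first example symmetry removes them.

\section{Examples}

\subsection{Geodesic NGD and an overparameterised MLP}

We consider binary labels with logit $z_\omega(x) = \sum_{j=1}^\ell \alpha_j\tanh(b_j\cdot x)$. We assume $d_x\ge2$ and that $\cX$ has non-empty interior. The labels come from a teacher with $\ell^*<\ell$ units. We write it in reduced form, so that $\alpha_j^*\ne0$ and the $b_j^*$ are non-zero and distinct up to sign. Let $\varrho(b)$ be the least of the numbers $|b_j|$, $1/|b_j|$ and $|b_i\pm b_j|$ for $i\ne j$. We place the Jeffreys prior on
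\[
W_\rho = \{\omega:\ \varrho(b)>\rho,\ \ |\alpha_j|<1/\rho \text{ for all } j\}.
\]
At every true parameter some output weights vanish, and the Fisher information is degenerate. The hidden weights of these spare units do not concentrate as $N\to\infty$, so the Laplace approximation fails.

\begin{theorem}\label{thm:tanh}
For every such teacher, all sufficiently small $\rho>0$ and every admissible run, the total variation distance between the law of the function $z_{\omega_n}$ and its posterior law tends to zero in probability.
\end{theorem}

\begin{proof}
If the $b_j$ are non-zero and distinct up to sign, the functions $\tanh(b_j\cdot x)$ and $x_l\tanh'(b_j\cdot x)$ are linearly independent on $\cX$ \citep[cf.][]{fukumizu1996}. To see this, continue a linear relation analytically along a generic line through the origin. The pole nearest the origin belongs to a single unit. It is double for the $\tanh'$ terms and simple for the $\tanh$ term, so both contributions vanish, and we remove the units in turn. It follows that $\Omega = \{\omega\in W_\rho: \alpha_j\ne0 \text{ for all } j\}$.

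The symmetries of the network are the permutations of the units and the sign changes $(\alpha_j,b_j)\to(-\alpha_j,-b_j)$. Both $\kP$ and $\kQ$ commute with them. Averaging $\mu_y$ over the symmetries preserves its warmness and the law of $z_{\omega_n}$. We may therefore assume that every $h_k$ is symmetric.

\emph{A chart.} We define $\iota_N$ as the inverse of the coordinates $\xi=(w,b')$, where
\[
w = \sqrt N\left((\alpha_j-\alpha_j^*,\ b_j-b_j^*)_{j\le\ell^*},\ (\alpha_j)_{j>\ell^*}\right), \qquad b' = (b_j)_{j>\ell^*}.
\]
Let $\Xi$ be the set on which the spare output weights are positive and $\varrho(b^*,b')>\rho$. On its compact subsets, $\sqrt N(z_\omega-z_{\omega^*})$ converges with all its $\xi$-derivatives. The first derivatives of the limit are non-zero multiples of the independent functions above. With Lemma \ref{lem:uniform}(i), this gives the bounds required of a chart.

We must also show that $\Xi$ is connected. The set $\mathcal B$ of $b'$ for which all hidden weights are non-zero and distinct up to sign is the complement of finitely many affine subspaces of codimension $d_x\ge2$, so it is connected. The function $\varrho$ is continuous and semialgebraic on $\mathcal B$, so it is a trivial fibration over some interval $(0,\rho_0]$ \citep{hardt1980}. Each set $\{\varrho\ge\rho'\}$ with $0<\rho'\le\rho_0$ is thus a retract of $\mathcal B$, and is connected. For $\rho<\rho_0$, so is their increasing union $\{\varrho>\rho\}$.

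\emph{Posterior mass.} By linear independence, the zeros of $\phi$ in $\overline{W_\rho}$ are the symmetric images of $\{w=0\}$. Near that set, a first order expansion and Lemma \ref{lem:uniform}(ii) give $r\ge c|w|$. Away from all the zeros, the same bound follows by compactness. Hence every point of $\Omega$ has a symmetric image in the set $S_N \subset \Omega$ on which $r\ge c|w|$ and the spare output weights are positive.

We have $\|D\psi_N\|\le C(1+|w|)$ on $S_N$. On $\mathcal E_M$, the density of $\tilde\pi$ in the coordinate $\xi$ is therefore at most $C_M(1+|w|)^de^{-c|w|^2}$ there, while $b'$ is bounded. Almost every $\xi\notin\Xi$ lies outside $S_N$ for large $N$, and $\tilde\pi(\Omega)\ge c_M$ because a chart exists. By dominated convergence, for any $\theta>0$ there is a compact $K\subset\Xi$ such that the symmetric images of $\iota_NK$ have posterior mass at least $1-\theta$ for large $N$.

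\emph{Conclusion.} Since $h_k$ is symmetric and has mean one,
\[
\|h_k-1\|^2 \le 2^\ell\ell!\ \min_{\beta\in[0,M]}\int_{\iota_NK}(h_k-\beta)^2d\pi_y+M^2\theta .
\]
The left side is non-increasing in $k$ by Equation \ref{eqn:dissipation}. Lemma \ref{lem:chart} then gives $\|h_n-1\|^2\le C_{\theta,M}/t+M^2\theta$. We pass from $\kP$ to $\kQ$ as in Theorem \ref{thm:mixing}.
\end{proof}

The last bound shows that any fixed accuracy is reached in a number of epochs independent of $N$. The same density estimates show that any fixed distribution with bounded density and compact support in $\Xi$ is an admissible start. Such a start may confine the spare hidden weights to a tiny ball, and so be far from the posterior.

\subsection{The batch size window}

With $\sigma$, $\kappa$ and $t$ fixed, the right side of Equation \ref{eqn:main} vanishes precisely when $\sqrt N\ll B\ll N$. Below this window, a rough landscape can convert the skewness of the minibatch noise into a drift.

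\begin{theorem}\label{thm:sharp}
Fix $\sigma\in(0,1]$. There is a one parameter model with $\delta=0$ and $\kappa\le9$ for which the following hold, with data drawn as in Theorem \ref{thm:main}.
\begin{enumerate}
\item[(a)] If $1\ll B\ll\sqrt N$, there are regularisers $0\le R_N\le1/2$ and a constant $t>0$ such that $\TV(\pi_y\kQ^n,\pi_y)\to1$ in probability, for $n=\lfloor tN/B\rfloor$.
\item[(b)] If $B/N$ has a positive limit and $R=0$, then $\TV(\pi_y\kQ,\pi_y)$ exceeds a positive constant with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{proof}
Take Bernoulli labels with mean $p=\sin^2(\omega/2)$, on the interval of $\omega \in (0,\pi)$ where $0.1<p<0.4$. Then $F=1$ and $\E_\omega|u_i|^4 = 1/(p(1-p))-3\le9$. Let $\hat\omega$ be the maximum likelihood estimate and $X=\sqrt N(\omega-\hat\omega)$. Under the posterior $X$ is bounded in probability, and it is asymptotically standard normal if $R=0$. An update has whitened velocity
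\[
v = \frac{S_\omega+\sigma Z}{\sqrt{1+\sigma^2}}, \qquad S_\omega = \frac{1}{\sqrt B}\sum_{b=1}^B\frac{y_{i_b}-p}{\sqrt{p(1-p)}}, \qquad Z\sim\cN(0,1).
\]
For (b), one step sends $X$ to $X+\sqrt\epsilon\,\tau v$, unless it meets the boundary. This converges in law to $(1-\epsilon\tau)Z_1+\sqrt\epsilon\,\tau Z_2$, with $Z_1,Z_2$ independent standard normals and $\epsilon$ at its limiting value. The limit has variance $1+2\epsilon^2$, so it is not standard normal.

For (a), let $R$ have period $\varpi$, and vanish except on one smooth bump per period, of fixed shape, height $1/2$ and width $\varpi^2$. A trajectory starting between bumps is trapped if $|v|<1$, and passes over them if $|v|>1$. For almost every $v$, the fraction of time it spends on the bumps vanishes as $\varpi\to0$. For fixed $N$ and $n$, the posterior therefore converges to the posterior for $R=0$, and the iterates converge in law to the chain
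\begin{equation}
X_{k+1} = X_k+\sqrt\epsilon\,\tau_k\,v_k\,\mathbf 1\{|v_k|>1\}, \label{eqn:ratchet}
\end{equation}
reflected at the boundary. We will show that this chain escapes to infinity. Since there are finitely many datasets of size $N$, we can then choose $\varpi=\varpi_N$ small enough that NGD does too.

Let $\Psi(s) = \E(v\mathbf 1\{|v|>1\}\,|\,S_\omega=s)$. This function is odd and smooth, and each of its derivatives is bounded. The variable $S_{\hat\omega}$ is a standardised binomial, whose summands have skewness $\gamma_3\in[c,C]$ with probability tending to one. Also $\E|S_\omega-S_{\hat\omega}|\le C\sqrt\epsilon|X|$. Lindeberg's replacement argument, taken to third order, gives
\[
\E\,\Psi(S_\omega) = \frac{\gamma_3}{6\sqrt B}\,\E\,\Psi'''(Z)+O(1/B)+O(\sqrt\epsilon|X|).
\]
By Gaussian integration by parts,
\[
(1+\sigma^2)^{3/2}\,\E\,\Psi'''(Z) = \E\left((Z^4-3Z^2)\mathbf 1\{|Z|>1\}\right) = \sqrt{2/(\pi e)}>0 .
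\]
Put $\Lambda=(\epsilon B)^{-1/2}$, which is of order $\sqrt N/B$ and diverges. While $|X_k|\le c'\Lambda$, for a small constant $c'$, the increments in Equation \ref{eqn:ratchet} have conditional mean in $[c\epsilon\Lambda,C\epsilon\Lambda]$ and conditional variance $O(\epsilon)$. With probability tending to one this region avoids the boundary, because $\Lambda\ll\sqrt N$. We stop the chain on leaving the region, and choose $t<c'/(2C)$. By Doob's inequality, its martingale part is bounded in probability up to step $n$. Hence with probability tending to one the chain is not stopped, and $X_n> ct\Lambda/4$. The posterior mass of this event tends to zero.
\end{proof}

Part (a) concerns guarantees which are uniform over landscapes. It does not conflict with the results of \citet{negrea2022} for small batches in a fixed regular model.

\section{Conclusions}

We have shown that the correspondence between minibatch NGD and Bayesian inference does not depend on a Gaussian approximation. With geodesic steps and exponential learning rates, NGD simulates a sampler which has no discretisation error. The cost of the simulation is purely statistical, and is unaffected by the geometry of the network. This lets us prove that minibatch noise draws samples from the Jeffreys posterior of singular networks, as \citet{smith2018} anticipated, provided that $\sqrt N\ll B\ll N$. It remains open to treat cold starts and infinite horizons, to prove mixing without the full volume condition, and to determine how accurately the geodesics must be computed.

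\begin{thebibliography}{99}

\bibitem[Ahn et~al.(2012)]{ahn2012} S.~Ahn, A.~Korattikara and M.~Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. \emph{ICML}, 2012.

\bibitem[Amari(1998)]{amari1998} S.~Amari. Natural gradient works efficiently in learning. \emph{Neural Computation}, 10, 1998.

\bibitem[Bierkens et~al.(2019)]{bierkens2019} J.~Bierkens, P.~Fearnhead and G.~Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Annals of Statistics}, 47, 2019.

\bibitem[Bonis(2020)]{bonis2020} T.~Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probability Theory and Related Fields}, 178, 2020.

\bibitem[Bonnabel(2013)]{bonnabel2013} S.~Bonnabel. Stochastic gradient descent on Riemannian manifolds. \emph{IEEE Transactions on Automatic Control}, 58, 2013.

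\bibitem[Bou-Rabee and Sanz-Serna(2017)]{bourabee2017} N.~Bou-Rabee and J.~M. Sanz-Serna. Randomized Hamiltonian Monte Carlo. \emph{Annals of Applied Probability}, 27, 2017.

\bibitem[Bouchard-C\^ot\'e et~al.(2018)]{bouchard2018} A.~Bouchard-C\^ot\'e, S.~Vollmer and A.~Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. \emph{Journal of the American Statistical Association}, 113, 2018.

\bibitem[Cheng et~al.(2022)]{cheng2022} X.~Cheng, J.~Zhang and S.~Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. \emph{NeurIPS}, 2022.

\bibitem[Dacunha-Castelle and Gassiat(1997)]{dacunha1997} D.~Dacunha-Castelle and E.~Gassiat. Testing in locally conic models, and application to mixture models. \emph{ESAIM: Probability and Statistics}, 1, 1997.

\bibitem[Das et~al.(2023)]{das2023} A.~Das, D.~Nagaraj and A.~Raj. Utilising the CLT structure in stochastic gradient based sampling: improved analysis and faster algorithms. \emph{COLT}, 2023.

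\bibitem[van~den Dries and Miller(1996)]{dries1996} L.~van~den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal}, 84, 1996.

\bibitem[Foster et~al.(2024)]{foster2024} D.~Foster, Y.~Han, J.~Qian and A.~Rakhlin. Online estimation via offline estimation: an information-theoretic framework. \emph{NeurIPS}, 2024.

\bibitem[Fukumizu(1996)]{fukumizu1996} K.~Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. \emph{Neural Networks}, 9, 1996.

\bibitem[Fukumizu(2003)]{fukumizu2003} K.~Fukumizu. Likelihood ratio of unidentifiable models and multilayer neural networks. \emph{Annals of Statistics}, 31, 2003.

\bibitem[Gatmiry and Vempala(2022)]{gatmiry2022} K.~Gatmiry and S.~Vempala. Convergence of the Riemannian Langevin algorithm. arXiv:2204.10818, 2022.

\bibitem[Gunning and Rossi(1965)]{gunning1965} R.~Gunning and H.~Rossi. \emph{Analytic Functions of Several Complex Variables}. Prentice-Hall, 1965.

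\bibitem[Hardt(1980)]{hardt1980} R.~Hardt. Semi-algebraic local-triviality in semi-algebraic mappings. \emph{American Journal of Mathematics}, 102, 1980.

\bibitem[Hitchcock and Hoogland(2025)]{hitchcock2025} R.~Hitchcock and J.~Hoogland. From global to local: a scalable benchmark for local posterior sampling. arXiv:2507.21449, 2025.

\bibitem[Jayram(2009)]{jayram2009} T.~S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. \emph{APPROX-RANDOM}, 2009.

\bibitem[Larsson(2026)]{larsson2026} M.~Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840, 2026.

\bibitem[Latz(2021)]{latz2021} J.~Latz. Analysis of stochastic gradient descent in continuous time. \emph{Statistics and Computing}, 31, 2021.

\bibitem[Mandt et~al.(2017)]{mandt2017} S.~Mandt, M.~Hoffman and D.~Blei. Stochastic gradient descent as approximate Bayesian inference. \emph{Journal of Machine Learning Research}, 18, 2017.

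\bibitem[Monmarch\'e et~al.(2020)]{monmarche2020} P.~Monmarch\'e, M.~Rousset and P.-A. Zitt. Exact targeting of Gibbs distributions using velocity-jump processes. arXiv:2008.09360, 2020.

\bibitem[Negrea et~al.(2022)]{negrea2022} J.~Negrea, J.~Yang, H.~Feng, D.~Roy and J.~Huggins. Tuning stochastic gradient algorithms for statistical inference via large-sample asymptotics. arXiv:2207.12395, 2022.

\bibitem[Paulin and Whalley(2026)]{paulin2026} D.~Paulin and P.~Whalley. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632, 2026.

\bibitem[Schwartz(1965)]{schwartz1965} L.~Schwartz. On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4, 1965.

\bibitem[Smith et~al.(2018)]{smith2018} S.~L. Smith, D.~Duckworth, S.~Rezchikov, Q.~V. Le and J.~Sohl-Dickstein. Stochastic natural gradient descent draws posterior samples in function space. arXiv:1806.09597, 2018.

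\bibitem[Song et~al.(2018)]{song2018} Y.~Song, J.~Song and S.~Ermon. Accelerating natural gradient with higher-order invariance. \emph{ICML}, 2018.

\bibitem[Watanabe(2009)]{watanabe2009} S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem[Whalley et~al.(2022)]{whalley2022} P.~Whalley, D.~Paulin and B.~Leimkuhler. Randomized time Riemannian manifold Hamiltonian Monte Carlo. arXiv:2206.04554, 2022.

\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
Let $p$ be the density of $V$. Put $S=B^{-1/2}\sum_bX_b$, $\tilde Z=\Sigma^{-1/2}Z$ and $\mu_4=\E|X_1|^4$. We may assume $\mu_4\le s^3B$. Since $\nabla\ln p(V)=-\E(\tilde Z|V)$ and $V=S+\Sigma\tilde Z$,
\begin{equation}
\nabla\ln(p/\gamma)(V) = \E(S-A\tilde Z\,|\,V)+(A+\Sigma-I)\,\E(\tilde Z\,|\,V). \label{eqn:score}
\end{equation}
The last term has mean square at most $\|A+\Sigma-I\|_F^2/s^2$.

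Let $X_b'$ be independent copies of the $X_b$, and define
\[
\Delta_b=\frac{X_b'-X_b}{\sqrt B}, \qquad k_b=\Sigma^{-1/2}\Delta_b, \qquad \Lambda_b=e^{k_b\cdot Z-|k_b|^2/2}, \qquad \chi_b=\mathbf 1\{|\Delta_b|\le s\}.
\]
For any bounded function $\varphi$,
\[
\E\left(\chi_b\Delta_b\Lambda_b\,\varphi(V)\right) = \E\left(\chi_b\Delta_b\,\varphi(V+\Delta_b)\right) = -\E\left(\chi_b\Delta_b\,\varphi(V)\right).
\]
The first equality shifts the Gaussian $Z$, and the second exchanges $X_b$ and $X_b'$. Thus $\E(\chi_b\Delta_b(1+\Lambda_b)|V)=0$. Also $\E(X_b'|V)=0$. The first term on the right of Equation \ref{eqn:score} therefore equals $\E(\sum_bY_b|V)$, where
\[
Y_b = -(1-\chi_b)\Delta_b+\tfrac12\chi_b\Delta_b(\Lambda_b-1)-A\tilde Z/B .
\]
Given $Z$, the $Y_b$ are i.i.d., and we drop the index. When $\chi=1$ we have $|k|\le|\Delta|/s\le1$, so $\E_Z(\Lambda-1)^2=e^{|k|^2}-1\le2|k|^2$. When $\chi=0$ we have $|\Delta|^2\le|\Delta|^4/s^2$. Hence $\E|Y-\E(Y|Z)|^2\le\E|\Delta|^4/s^2$.

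Since $\Delta$ is symmetric and $A/B=\frac12\E(\Delta\Delta^\top)$,
\[
\E(Y|Z) = \tfrac12\E_\Delta\left(\chi\Delta\left(e^{-|k|^2/2}\sinh(k\cdot Z)-k\cdot Z\right)\right)-\tfrac12\E_\Delta\left((1-\chi)\Delta\ k\cdot Z\right).
\]
The inner bracket has mean square $\sinh|k|^2-|k|^2$ over $Z$, which is at most $|k|^6$ when $|k|\le1$. By Minkowski's inequality, $\E(Y|Z)$ has $L^2$ norm at most $\E|\Delta|^4/(2s^3)$. As $\E|\Delta|^4\le16\mu_4/B^2$, we obtain
\[
\E\Big|\sum_bY_b\Big|^2 \le \frac{16\mu_4}{s^2B}+\left(\frac{8\mu_4}{s^3B}\right)^2 \le \frac{80\mu_4}{s^3B}.
\]
We conclude with the Gaussian logarithmic Sobolev inequality, which gives $2H^2\le D_{KL}(p\,\|\,\gamma)\le\frac12\E|\nabla\ln(p/\gamma)(V)|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
We include a short proof of this known result. Let $\ell_k=H^2(\kP(\omega_{k-1},\cdot),\kQ(\omega_{k-1},\cdot))$ and $A_k=\sum_{j\le k}\ell_j$, and let $\theta$ be the mean of $A_n$ under $\mathbb P_n$. Let $\mathbb Q'$ be the law of the process which uses $\kQ$ at step $k$ if $A_k\le1/2$, and $\kP$ otherwise. Put $\ell_k'=\ell_k\mathbf 1\{A_k\le1/2\}$ and $A'=\sum_k\ell_k'\le\min(A_n,1/2)$.

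The measure $\sqrt{d\mathbb P_n\,d\mathbb Q'}/\prod_k(1-\ell_k')$ has mass one, and $\prod_k(1-\ell_k')^{-1}\le1+2A'$. With $H'=H(\mathbb P_n,\mathbb Q')$, Cauchy--Schwarz gives
\[
H'^2 \le 2\int A'\sqrt{d\mathbb P_n\,d\mathbb Q'} \le 2\theta+2\sqrt\theta\,H' ,
\]
so $H'\le3\sqrt\theta$. Moreover $H^2(\mathbb Q',\mathbb Q_n)\le\mathbb Q'(A_n>1/2)\le2\,\mathbb P_n(A_n>1/2)+4H'^2\le40\theta$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:uniform}]
We use two facts about holomorphic functions near a point $w_0$ of complex space \citep[Chapter II, Sections B and D]{gunning1965}. The ring of germs at $w_0$ is Noetherian. Also, given germs $f_1,\dots,f_q$ and a neighbourhood $\mathcal U$ of $w_0$, there are a neighbourhood $\mathcal U'$ and a constant $C$ with the following property. Every bounded holomorphic $f$ on $\mathcal U$ whose germ lies in the ideal $(f_1,\dots,f_q)$ can be written as $\sum_j\theta_jf_j$ on $\mathcal U'$, with holomorphic $\theta_j$ bounded by $C\sup_{\mathcal U}|f|$.

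Let $h(w,x)$ be either $z_\omega(x)-z_{\omega^*}(x)$, with $w=\omega \in \overline W$, or $\partial_ez_\omega(x)$, with $w=(\omega,e)$ and $|e|\le1$. Near each $w_0$, the functions $h(\cdot,x)$ extend to a common complex neighbourhood, on which they are bounded and Lipschitz in $x\in\cX$. The ideal generated by all their components is generated using finitely many inputs. By compactness we obtain a finite set $\cX_0$, which serves for both choices of $h$, and finitely many complex polydiscs whose concentric halves cover the range of $w$. On each polydisc,
\begin{equation}
h(w,x)=\Theta(w,x)\,h(w,\cX_0), \qquad |h(w,x)-h(w,x')|\le C|x-x'|\,|h(w,\cX_0)| . \label{eqn:division}
\end{equation}
Here $h(w,\cX_0)$ stacks the values on $\cX_0$, and the matrix $\Theta(\cdot,x)$ is holomorphic and bounded uniformly in $x$. The second bound comes from applying the division property to $h(\cdot,x)-h(\cdot,x')$.

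The first part of Equation \ref{eqn:division} gives $\sup_x|h(w,x)|\le C|h(w,\cX_0)|$. The second gives $|h(w,x)|\ge c|h(w,\cX_0)|$ for all $x \in \cX$ within a fixed distance of the point of $\cX_0$ at which $|h(w,\cdot)|$ is largest. Each of these finitely many balls has positive probability, and so almost surely contains a positive fraction of the training inputs for large $N$. Hence the supremum, empirical and population norms of $h(w,\cdot)$ are all comparable to $|h(w,\cX_0)|$. The Hessian of the cross entropy in the logits lies between $cI$ and $CI$ on bounded sets, so this proves (i). With Cauchy's estimates for $\Theta$, it also proves (ii).

Let $\varepsilon_i$ be the gradient of $\cL_i$ in the logits at $\omega^*$. These vectors are independent, centred and bounded. On each polydisc, the holomorphic function $N^{-1/2}\sum_i\varepsilon_i^\top\Theta(w,x_i)$ has bounded mean square at every point. By the mean value inequality, its supremum over the half polydisc also has bounded mean square. Let $Z_N$ be the largest of these suprema. Then
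\[
\Big|\sum_i\varepsilon_i\cdot h(w,x_i)\Big| \le Z_N\sqrt N\,|h(w,\cX_0)| .
\]
Put $\Delta_i=z_\omega(x_i)-z_{\omega^*}(x_i)$. By Taylor's theorem, $L(\omega)-L(\omega^*)-\sum_i\varepsilon_i\cdot\Delta_i$ is comparable to $\sum_i|\Delta_i|^2$, and hence to $r^2$. This proves the first part of (iii). Similarly $\partial_eL=\sum_i(\varepsilon_i+O(|\Delta_i|))\cdot\partial_ez_\omega(x_i)$, so that $|\partial_eL|\le\sqrt N(Z_N+Cr)|D\phi\,e|$. The bound on $m$ now follows from (i).
\end{proof}

\end{document}
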